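# Rank-based warped kernel regression under an arbitrary copula

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a regression function on $\mathbb R^d$ when the design has unknown continuous marginals and an unknown copula, and the noise has bounded conditional variance. A warped kernel estimator is built from the ranks, with no copula estimate and no constant to calibrate. It satisfies a nonasymptotic oracle inequality for every copula. We then let the warped regression function range over an anisotropic Nikol'skiĭ ball with integrability index $p\ge2$. We determine the minimax rate over all copulas whose $k$-dimensional margins have densities below a given bound; the case $k=1$ covers all copulas. For $k<d$, the usual rate holds if and only if the harmonic mean of the smoothness indices exceeds $d/p$. A logarithm appears at this threshold. Below it the rate is polynomially slower, until uniform consistency becomes impossible. Outside this last zone, the estimator attains the minimax rate adaptively.

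**MSC 2020 subject classifications:** Primary 62G08; secondary 62C20, 62H05.

## 1. Introduction

Consider $n\ge4$ independent copies $(\mathbf X_i,Y_i)$ of a pair $(\mathbf X,Y)\in\mathbb R^d\times\mathbb R$ satisfying
$$Y=r(\mathbf X)+\varepsilon .$$
We want to recover $r$, and we measure the quality of an estimator by
$$\mathcal R(\widehat r)=\mathbb E\int(\widehat r-r)^2\,dP_{\mathbf X}.$$
The law $P_{\mathbf X}$ is unknown and its support may be unbounded.

Kohler et al. (2009) handle unbounded designs through a moment condition. Warping is an alternative, developed for $d=1$ by Yang (1981), Kerkyacharian and Picard (2004) and Chagny (2015). Each covariate is transformed by its distribution function, and one estimates the regression function $g$ of $Y$ on the transformed vector. When $d\ge2$ this vector is no longer uniform: its law is the copula of the design.

The work closest to ours is Chagny, Laloë and Servien (2019). Their Theorem 3.1 is an oracle inequality for a multivariate warped kernel estimator. It requires known marginals, a known copula density $c$ bounded above and away from zero, and independent noise with more than two moments. When $cg$ has Nikol'skiĭ smoothness $\beta$ in $L^2$, it yields the rate $n^{-2\bar\beta/(2\bar\beta+d)}$, where $\bar\beta$ is the harmonic mean of $\beta_1,\dots,\beta_d$. They leave adaptation under an unknown design open.

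More recently, Kist et al. (2026) obtained adaptive rates, up to logarithms, for compositions of empirically warped univariate functions. They assume subexponential noise and a design density bounded on both sides. Ferrere et al. (2026) use such density bounds in additive models. Yang et al. (2023) weaken the design and noise conditions of series regression by means of the predictor of Forster and Warmuth (2002); see also Mourtada et al. (2021). Their basis is given in advance, whereas a warped basis depends on the unknown marginals.

Our first result, Theorem 3.1, is an oracle inequality for a fully data-driven estimator. It requires only continuous marginals, a square integrable $r$ and a bounded conditional noise variance. The copula is arbitrary.

Our second result, Theorems 4.1 and 4.2, gives the exact cost of removing the assumptions on the copula, when $g$ has anisotropic Nikol'skiĭ smoothness in $L^p$ with $p\geq2$. For example, let $d\ge2$ and let $g$ have isotropic smoothness $\beta$ in $L^2$. The minimax risk over all copulas then has the following order.

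| Smoothness | Minimax risk |
|---|---|
| $\beta>d/2$ | $n^{-2\beta/(2\beta+d)}$ |
| $\beta=d/2$ | $n^{-1/2}\log n$ |
| $(d-1)/2<\beta<d/2$ | $n^{-(2\beta-d+1)/(2\beta-d+2)}$ |
| $\beta\le(d-1)/2$ | does not tend to zero |

The lower bounds hold even when the design is known and $c\ge1/2$. To our knowledge, neither these rates over classes of copulas nor a warped oracle inequality for unknown marginals and arbitrary copula were available.

Section 2 explains why ranks can replace the marginals. Section 3 constructs the estimator and states the oracle inequality, and Section 4 deals with the rates. Section 5 contains some remarks, and Section 6 the proofs.

## 2. Warping through the ranks

The following assumptions are in force throughout.

$(H_F)$ The marginal distribution functions $F_1,\dots,F_d$ of $\mathbf X$ are continuous.

$(H_\sigma)$ $\mathbb E[r^2(\mathbf X)]<\infty$, $\mathbb E[\varepsilon|\mathbf X]=0$ and $\mathbb E[\varepsilon^2|\mathbf X]\le\sigma^2$.

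Let $\mathbf U=(F_1(X_1),\dots,F_d(X_d))$, and let $C$ be its law. With $g(\mathbf u)=r(F_1^{-1}(u_1),\dots,F_d^{-1}(u_d))$, we have $r(\mathbf X)=g(\mathbf U)$ almost surely. We write $\|f\|_C^2=\mathbb E[f^2(\mathbf U)]$.

"Periodic" means 2-periodic in each variable, and $\|\cdot\|_p$ is the norm of $L^p([0,2]^d)$. For a bandwidth $\mathbf h\in(0,2]^d$, put $|\mathbf h|=h_1\cdots h_d$. Let $\mathcal T_{\mathbf h}$ be the space of real trigonometric polynomials $\sum_\xi a_\xi e^{\mathrm i\pi\xi\cdot\mathbf u}$ whose frequencies $\xi\in\mathbb Z^d$ satisfy $|\xi_l|<1/h_l$ for all $l$. The letter $\kappa$ denotes constants depending only on $d$.

For points $\mathbf X_1,\dots,\mathbf X_N$, define the ranks and the warped points by
$$R_{l,i}=\#\{j\le N:X_{l,j}\le X_{l,i}\},\qquad \mathbf Z_i=(R_{1,i},\dots,R_{d,i})/N .$$

**Proposition 2.1.** *Let $\mathbf X_1,\dots,\mathbf X_N$ be independent copies of $\mathbf X$, with $N\ge2$. For every $\mathbf h\in(0,1]^d$ and $f\in\mathcal T_{\mathbf h}$, there is a random $\widetilde f\in\mathcal T_{\mathbf h/2}$ such that*
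$$\mathbb E\|\widetilde f\|_2^2\le\kappa\|f\|_2^2,\qquad \frac1N\sum_{i=1}^N\mathbb E\big(f(\mathbf U_i)-\widetilde f(\mathbf Z_i)\big)^2\le\kappa\frac{\|f\|_2^2}{N|\mathbf h|}.$$

The error has the order of a variance term, for every copula and every bandwidth. The plug-in choice $\widetilde f=f$ would bring in terms of order $1/(Nh_l^2)$, which are too large for very anisotropic bandwidths. Halving the bandwidth lets $\widetilde f$ absorb the slow fluctuations of the empirical marginals.

## 3. The case of unknown design distribution

### 3.1. Collection of kernel ridge estimators

For $\mathbf h\in(0,1]^d$, we use the normalized Dirichlet kernel
$$K_{\mathbf h}(\mathbf u)=\frac1{D_{\mathbf h}}\sum_{\xi\in\mathbb Z^d:\ |\xi_l|<2/h_l\ \forall l}\cos(\pi\xi\cdot\mathbf u),$$
where $D_{\mathbf h}\le5^d/|\mathbf h|$ is the number of terms. A *mixture* is a finite family $\lambda=(w_t,\mathbf h_t)_t$ with $w_t>0$, $\sum_tw_t\le1/2$ and $\mathbf h_t\in(0,1]^d$. Its kernel is $K_\lambda=\sum_tw_tK_{\mathbf h_t}$.

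Let $N=\lceil n/2\rceil+1$. To estimate $r(\mathbf x)$, append $\mathbf x$ to $\mathbf X_1,\dots,\mathbf X_{N-1}$ as an $N$th point, compute $\mathbf Z_1,\dots,\mathbf Z_N$, and set
$$\widehat r_\lambda(\mathbf x)=\mathbf k^\top(I+\mathbf K)^{-1}(Y_1,\dots,Y_{N-1})^\top ,$$
where $\mathbf K=(K_\lambda(\mathbf Z_i-\mathbf Z_j))_{i,j<N}$ and $\mathbf k=(K_\lambda(\mathbf Z_N-\mathbf Z_j))_{j<N}$. The matrix inversion takes the place of the division by the copula density.

### 3.2. Risk for a fixed mixture

**Proposition 3.1.** *For every mixture $\lambda$, we have $\mathcal R(\widehat r_\lambda)\le\mathcal B(\lambda)$, where*
$$\mathcal B(\lambda)=\inf_{f_t\in\mathcal T_{\mathbf h_t}}\left\{\frac92\Big\|g-\sum_tf_t\Big\|_C^2+\kappa\sum_t\left(\frac{\|f_t\|_2^2}{nw_t|\mathbf h_t|}+\sigma^2\min\Big(w_t,\frac1{n|\mathbf h_t|}\Big)\right)\right\}.$$

A single bandwidth with weight $1/4$ gives the usual bias-variance bound. Additional small bandwidths with small weights will serve to resolve the regions where the copula concentrates.

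### 3.3. Estimator aggregation

To each integer vector $\iota=(q,t_0,y,z,j_1,\dots,j_d)$ with $q\ge1$, $0\le t_0\le q$ and $j_l\ge0$, associate
$$\mathbf h_t=(2^{-tj_l/q})_{l\le d}\quad(t_0\le t\le q),\qquad w_{t_0}=\tfrac14,\qquad w_t=2^{-y-zt/q}\quad(t_0<t\le q).\tag{1}$$
Keep the vectors for which $\sum_tw_t\le1/2$, and list the mixtures as $\lambda_1,\lambda_2,\dots$ by nondecreasing $\|\iota\|_\infty$. The position $m$ of $\iota$ satisfies
$$m\le(2\|\iota\|_\infty+1)^{d+4}.\tag{2}$$

We combine the estimators two at a time with the predictor of Forster and Warmuth (2002). Take two functions $s_1,s_2$, a block $\mathcal D$ of observations and a point $\mathbf x$. Append $\mathbf x$ to the design points of $\mathcal D$, with index $*$. Let $H$ be the orthogonal projection onto the span of the two vectors of values of $s_1$ and $s_2$ at these points, and put
$$\mathrm{FW}(s_1,s_2;\mathcal D)(\mathbf x)=(1-H_{**})\sum_{j\in\mathcal D}H_{*j}Y_j .$$
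From the last $\lfloor n/2\rfloor$ observations, extract disjoint blocks $\mathcal D_m$ of sizes $n_m=\lfloor n/(4m^2)\rfloor$. This is possible because $\pi^2/24<1/2$. Set $\widetilde r_m=0$ when $n_m=0$, and define, by backward induction on the other indices,
$$\widetilde r_m=\mathrm{FW}(\widehat r_{\lambda_m},\widetilde r_{m+1};\mathcal D_m).$$
The final estimator is $\widehat r=\widetilde r_1$. It depends on the data only.

**Theorem 3.1.** *Assume $(H_F)$ and $(H_\sigma)$, and let $V_n=\sigma^2+\mathbb E[\max_{i\le n}r^2(\mathbf X_i)]$. Then, for every copula,*
$$\mathcal R(\widehat r)\le\inf_{m\ge1}\Big\{\mathcal R(\widehat r_{\lambda_m})+\frac{16m^3V_n}n\Big\}\le\inf_{m\ge1}\Big\{\mathcal B(\lambda_m)+\frac{16m^3V_n}n\Big\}.$$

For bounded $r$, let $g_{\mathbf h}$ be the $L^2$ projection onto $\mathcal T_{\mathbf h}$ of the periodic extension of $g$ that is even in each variable.

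**Corollary 3.1.** *If in addition $r$ is bounded, then*
$$\mathcal R(\widehat r)\le\inf_{\mathbf h\in(0,1]^d}\Big\{\frac92\|g-g_{\mathbf h}\|_C^2+\kappa\frac{\sigma^2+\|r\|_\infty^2}{nh_1\cdots h_d}\Big\}.\tag{3}$$
*If moreover $\varepsilon$ is independent of $\mathbf X$, with variance $\sigma^2>0$, and $C$ has a density $c\ge m_c>0$, then*
$$\mathcal R(\widehat r)\le\kappa\inf_{\mathbf h\in(0,1]^d}\Big\{\|g-g_{\mathbf h}\|_C^2+\frac{\mathbb E[Y^2]}{nm_ch_1\cdots h_d}\Big\}+\frac{c_2}n,\tag{4}$$
*where $c_2$ depends only on $d$, $\sigma$ and $\|r\|_\infty$.*

Inequality (4) has the form of Theorem 3.1 of Chagny et al. (2019). It needs no knowledge of the design, no upper bound on $c$ and no extra moment. Boundedness of $r$ is not listed in their statement, but their proof applies Talagrand's inequality to untruncated multiples of $r(\mathbf X_i)$.

The bias terms differ: theirs concerns $cg$ and ours concerns $g$. When $c$ is unknown, smoothness of $cg$ says little, as the example $g=1/c$ shows. Ferrere et al. (2026) prove a lower bound of this nature for additive models.

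When the design is known, the two guarantees can be combined. The first inequality of Theorem 3.1 holds for any list of estimators computed on the first $\lceil n/2\rceil$ observations. One may therefore put the estimator of Chagny et al. (2019) at the head of the list.

## 4. Minimax rates over classes of copulas

### 4.1. Adaptive upper bound

Let $p\in[2,\infty]$ and $\beta\in(0,\infty)^d$, and let $\ell_l$ be the smallest integer strictly larger than $\beta_l$. Write $\Delta_{l,x}f=f(\cdot+x\mathbf e_l)-f$. The Nikol'skiĭ ball $\mathcal N_p(\beta,L)$ consists of the periodic functions $f$ such that
$$\|f\|_p\le L,\qquad\|\Delta_{l,x}^{\ell_l}f\|_p\le L|x|^{\beta_l}\quad(x\in\mathbb R,\ l\le d).$$
Since the period is 2, no boundary condition is imposed on $[0,1]^d$. At integer values of $\beta_l$, this definition by differences is slightly wider than the one by derivatives used in Chagny et al. (2019). For $k\in\{1,\dots,d\}$ and $M\ge1$, we introduce two assumptions.

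$(H_{g,\beta,p})$ We have $r(\mathbf X)=g(\mathbf U)$ almost surely for some $g\in\mathcal N_p(\beta,L)$. If $C$ has no density, $g$ is continuous.

$(H_{k,M})$ Any $k$ coordinates of $\mathbf U$ have a joint density bounded by $M$.

The continuity requirement only prevents arbitrary changes of $g$ on a Lebesgue null set. Every copula satisfies $(H_{1,1})$, and $(H_{d,M})$ means that $c\le M$.

Let $\mathcal P$ be the set of laws of $(\mathbf X,Y)$ satisfying $(H_F)$, $(H_\sigma)$, $(H_{g,\beta,p})$ and $(H_{k,M})$. For notational purposes only, suppose $\beta_1\le\dots\le\beta_d$. Put
$$a=\sum_{l\le k}\frac1{\beta_l},\qquad b=\sum_{l>k}\frac1{\beta_l},\qquad\alpha=a+b=\frac d{\bar\beta},\qquad\gamma=1-\frac bp,$$
and
$$\psi_n=\begin{cases}n^{-2/(2+\alpha)}=n^{-2\bar\beta/(2\bar\beta+d)}&\text{if }k=d\text{ or }\alpha<p,\\[2pt] \big((\log n)^p/n\big)^{2/(2+p)}&\text{if }k<d\text{ and }\alpha=p,\\[2pt] n^{-2\gamma/(2\gamma+a)}&\text{if }k<d\text{ and }b<p<\alpha,\\[2pt] 1&\text{if }b\ge p.\end{cases}$$

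**Theorem 4.1.** *Let $p\in[2,\infty]$ and $b<p$. There is a constant $c_3$, depending only on $d,\beta,p,L,k,M,\sigma$, such that for all $n\ge4$,*
$$\sup_{\mathcal P}\mathcal R(\widehat r)\le c_3\psi_n .$$

The same estimator serves for all values of the parameters. The smoothness is not limited by the order of a kernel, and $r$ may be unbounded.

### 4.2. Lower bound

**Theorem 4.2.** *Let $p\in[2,\infty]$ and $\sigma,L>0$. There is $c_4>0$, depending only on $d,\beta,p,L,k,\sigma$, with the following property. For every $n\ge4$, there is a copula $C_n$ with density at least $1/2$, under which any $k$ coordinates are independent, such that*
$$\inf_{\check r}\ \sup_{g\in\mathcal N_p(\beta,L)}\mathcal R(\check r)\ge c_4\psi_n$$
*in the model where $\mathbf X\sim C_n$, $r=g$ and $\varepsilon\sim N(0,\sigma^2)$ is independent of $\mathbf X$. The infimum is over all estimators, including those that use $C_n$.*

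Thus $\psi_n$ is the minimax rate over $\mathcal P$ when $b<p$, and no estimator is uniformly consistent when $b\ge p$. Neither knowledge of the design nor the lower bound $c\ge1/2$ improves the rate. For $d\ge2$, the upper bound on $c$ can be dropped without loss exactly when $\bar\beta>d/p$. Indeed, $\gamma\alpha<a$ in the third zone, so the rate there is polynomially slower than the usual one.

The first zone is the expected one. For known marginals and $\alpha<p$, entropy bounds in the uniform norm, going back to Birman and Solomjak (1967), do not involve the design. The factor $\gamma$ is that of the trace theorem of Nikol'skiĭ (1975): the third rate is the usual rate for the restriction of $g$ to its $k$ least smooth directions. The logarithm in the second zone comes from copulas with many small clusters, on which perturbations at about $\log n$ scales add up.

## 5. Concluding remarks

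The slow rates occur within familiar families. For $k=1<d$ and $\alpha>p$, the lower bound of order $\psi_n$ also holds over any family of copulas whose weak closure contains the comonotone copula (see Section 6.6). The Gaussian, Clayton and Frank families are examples.

Our aim was theoretical: the constants, especially those of the aggregation step, are not optimized, and we report no numerical study. The case $p<2$ and the exact dependence of the minimax risk on $\sigma$ and $L$ are not treated.

## 6. Proofs

In Sections 6.1–6.4, the constants in $\lesssim$ depend only on $d$. In Sections 6.5 and 6.6, they may depend on all the parameters of $\mathcal P$.

Let $f\in\mathcal T_{\mathbf h}$ and $\mathcal S\subset\{1,\dots,d\}$. There are at most $4/h_l$ frequencies in direction $l$, so the Cauchy–Schwarz inequality and Parseval's identity give Nikol'skiĭ's inequality
$$\sup_{\mathbf u_{\mathcal S}}f^2(\mathbf u)\le\prod_{l\in\mathcal S}\frac2{h_l}\int_{[0,2]^{\mathcal S}}f^2(\mathbf u)\,d\mathbf u_{\mathcal S}.\tag{5}$$
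We fix a real even Schwartz function $\varphi$ such that $\widehat\varphi(\xi)=\int\varphi(x)e^{\mathrm i\pi\xi x}dx$ takes values in $[0,1]$, equals 1 for $|\xi|\le1$ and vanishes for $|\xi|\ge2$.

### 6.1. Proof of Proposition 2.1

If $Nh_l<2$ for some $l$, take $\widetilde f=0$. Since $U_l$ is uniform, (5) applied to the other variables gives $\mathbb Ef^2(\mathbf U)\lesssim h_l\|f\|_2^2/|\mathbf h|$, which suffices. From now on, $Nh_l\ge2$ for all $l$.

*Construction.* For $s\in\mathbb Z$, let $v_l(s)=(Nh_l)^{-1}\varphi(s/(Nh_l))$. Then
$$\sum_s|v_l(s)|\lesssim1,\qquad\sum_s|s||v_l(s)|\lesssim Nh_l .\tag{6}$$
By Poisson's formula, for $|\xi|\le N$,
$$\sum_sv_l(s)e^{\mathrm i\pi\xi s/N}=\sum_{j\in\mathbb Z}\widehat\varphi\big(h_l(\xi+2jN)\big)=\widehat\varphi(h_l\xi).\tag{7}$$
In particular,
$$\sum_sv_l(s)f(\mathbf u+s\mathbf e_l/N)=f(\mathbf u)\quad\text{for all }\mathbf u.\tag{8}$$

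Let $Q_l(1)<\dots<Q_l(N)$ be the order statistics of $U_{l,1},\dots,U_{l,N}$, extended to $\mathbb Z$ by $Q_l(j+N)=Q_l(j)+1$. The array
$$\Theta(\mathbf j)=f(Q_1(j_1),\dots,Q_d(j_d)),\qquad\mathbf j\in\mathbb Z^d,$$
is $2N$-periodic in each index, and $\Theta(N\mathbf Z_i)=f(\mathbf U_i)$. Let $S_l$ be convolution with $v_l$ in the $l$th index, and expand $\Theta$ in the discrete Fourier basis $e^{\mathrm i\pi\xi\cdot\mathbf j/N}$, $-N<\xi_l\le N$. By (7), the operator $S_1\cdots S_d$ multiplies the coefficients by $\prod_l\widehat\varphi(h_l\xi_l)$. The resulting coefficients define $\widetilde f\in\mathcal T_{\mathbf h/2}$ with
$$S_1\cdots S_d\Theta(\mathbf j)=\widetilde f(\mathbf j/N).$$

*Norm.* Parseval's identity gives
$$\|\widetilde f\|_2^2\le N^{-d}\sum_{\epsilon\in\{0,1\}^d}\ \sum_{i_1,\dots,i_d\le N}f^2(U_{1,i_1}+\epsilon_1,\dots,U_{d,i_d}+\epsilon_d).$$
If $i_1,\dots,i_d$ take $d'$ distinct values, then $d'$ of the arguments are independent and uniform on unit intervals. Apply (5) to the remaining ones. As $2/h_l\le N$, the expectation of the term is at most $N^{d-d'}\|f\|_2^2$. There are at most $d^dN^{d'}$ such tuples, so $\mathbb E\|\widetilde f\|_2^2\lesssim\|f\|_2^2$.

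*Error.* Write $f(x,\mathbf u')$ for the value of $f$ when the $l$th variable is $x$ and the others are $\mathbf u'$. From $I-S_1\cdots S_d=\sum_lS_1\cdots S_{l-1}(I-S_l)$ and (6), we get
$$|f(\mathbf U_i)-\widetilde f(\mathbf Z_i)|\lesssim\sum_l\sup_{\mathbf u'}|\Xi_{l,i}(\mathbf u')|,$$
where
$$\Xi_{l,i}(\mathbf u')=f(U_{l,i},\mathbf u')-\sum_sv_l(s)f\big(Q_l(R_{l,i}+s),\mathbf u'\big).$$
Each $\Xi_{l,i}$ involves one coordinate of the sample only, so its law does not depend on the copula.

Put $\delta_s=Q_l(R_{l,i}+s)-U_{l,i}-s/N$. The differences $U_{l,j}-U_{l,i}$ modulo 1, $j\ne i$, are independent uniform variables, independent of $U_{l,i}$. For $0<s<N$, the variable $\delta_s$ is their centered $s$th order statistic, with variance $s(N-s)/(N^2(N+1))$. Also $\delta_0=0$ and $\delta_{s+N}=\delta_s$. Hence, for every $s\in\mathbb Z$, $\delta_s$ is independent of $U_{l,i}$ and $\mathbb E\delta_s^2\le|s|/N^2$.

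By (8),
$$\Xi_{l,i}(\mathbf u')=\sum_sv_l(s)\big[f(U_{l,i}+s/N,\mathbf u')-f(U_{l,i}+s/N+\delta_s,\mathbf u')\big].$$
Apply (5) in $\mathbf u'$ and the Cauchy–Schwarz inequality in $s$. Then integrate over $U_{l,i}$, using $\|\Delta_{l,\delta}f\|_2\le|\delta|\|\partial_lf\|_2\le\pi|\delta|\|f\|_2/h_l$. With (6), this gives
$$\mathbb E\sup_{\mathbf u'}\Xi_{l,i}^2\lesssim\frac{h_l}{|\mathbf h|}\sum_s|v_l(s)|\frac{|s|}{N^2}\frac{\|f\|_2^2}{h_l^2}\lesssim\frac{\|f\|_2^2}{N|\mathbf h|}.\qquad\square$$

### 6.2. Proof of Proposition 3.1

We use the classical leave-one-out identity (Craven and Wahba, 1979) together with exchangeability. Mourtada and Rosasco (2022) use exchangeability in a similar way for ordinary ridge regression.

Let $(\mathbf X_N,Y_N)$ denote an independent test observation. Put
$$\theta=(g(\mathbf U_i))_{i\le N},\quad G_t=(K_{\mathbf h_t}(\mathbf Z_i-\mathbf Z_j))_{i,j\le N},\quad G=\sum_tw_tG_t,\quad A=(I+G)^{-1}.$$
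Each $G_t$ is positive semidefinite, has unit diagonal, and has rank at most $D_{\mathbf h_t}$.

Let $\widehat\theta_i=-\sum_{j\ne i}A_{ij}Y_j/A_{ii}$. Block inversion shows that $\widehat\theta_N=\widehat r_\lambda(\mathbf X_N)$ and $1/A_{ii}\le1+G_{ii}\le3/2$. Moreover,
$$\theta_i-\widehat\theta_i=\frac{(A\theta)_i+\sum_{j\ne i}A_{ij}\varepsilon_j}{A_{ii}},$$
and these $N$ variables have the same law. Given the design, the $\varepsilon_j$ are independent and centered. Since $A^2\preceq A$ and $\sum_{i\ne j}A_{ij}^2\le\operatorname{tr}((I-A)^2)\le\operatorname{tr}(I-A)$, we obtain
$$\mathcal R(\widehat r_\lambda)\le\frac9{4N}\,\mathbb E\big[\theta^\top A\theta+\sigma^2\operatorname{tr}(I-A)\big].\tag{9}$$
As $A\preceq(I+w_tG_t)^{-1}$ for every $t$,
$$\operatorname{tr}(I-A)=\sum_t\operatorname{tr}(w_tG_tA)\le\sum_t\min(Nw_t,D_{\mathbf h_t}).\tag{10}$$

Fix $f_t\in\mathcal T_{\mathbf h_t}$ and let $\theta^t=(f_t(\mathbf U_i))_{i\le N}$. For a positive definite matrix $\Gamma$,
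$$x^\top\Gamma^{-1}x=\sup_y\,(2x^\top y-y^\top\Gamma y).\tag{11}$$
Since $I+G\succeq\frac12I+\sum_tw_t(I+G_t)$, it follows that
$$\theta^\top A\theta\le2\Big\|\theta-\sum_t\theta^t\Big\|^2+\sum_t\frac{(\theta^t)^\top(I+G_t)^{-1}\theta^t}{w_t}.\tag{12}$$

Let $\widetilde f_t$ be given by Proposition 2.1. The Cauchy–Schwarz inequality on its Fourier coefficients gives
$$\Big(\sum_iy_i\widetilde f_t(\mathbf Z_i)\Big)^2\le D_{\mathbf h_t}\|\widetilde f_t\|_2^2\;y^\top G_ty\qquad(y\in\mathbb R^N).$$
Using (11) again,
$$(\theta^t)^\top(I+G_t)^{-1}\theta^t\le\sum_i\big(f_t(\mathbf U_i)-\widetilde f_t(\mathbf Z_i)\big)^2+D_{\mathbf h_t}\|\widetilde f_t\|_2^2 .$$
The right side has expectation $\lesssim\|f_t\|_2^2/|\mathbf h_t|$. Combining this with (9), (10), (12) and $N\ge n/2$ proves the result. $\square$

### 6.3. Proof of Theorem 3.1

We first recall the argument of Forster and Warmuth (2002), in a form that allows unbounded $r$. Fix $s_1,s_2\in L^2(P_{\mathbf X})$, and add an independent test observation to $\mathcal D_m$. Let $\mathbf Y$ be the vector of the $n_m+1$ responses. Put
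$$e=(I-H)\mathbf Y,\qquad\widehat Y_i=(1-H_{ii})\sum_{j\ne i}H_{ij}Y_j,\qquad x_i=1-(1-H_{ii})^2\in[0,1].$$
Then $Y_i-\widehat Y_i=\sqrt{1-x_i}\,e_i+x_iY_i$. By the Cauchy–Schwarz inequality,
$$(Y_i-\widehat Y_i)^2\le e_i^2+x_iY_i^2\le e_i^2+2H_{ii}Y_i^2 .$$
We have $\sum_ie_i^2\le\sum_i(Y_i-s_j(\mathbf X_i))^2$ for $j=1,2$. Also $\mathbb E\sum_iH_{ii}Y_i^2\le2V_n$, because $H$ depends only on the design, $\operatorname{tr}H\le2$ and $n_m+1\le n$. Average over $i$, use exchangeability and subtract $\mathbb E\varepsilon^2$. This yields
$$\mathcal R\big(\mathrm{FW}(s_1,s_2;\mathcal D_m)\big)\le\min_{j=1,2}\int(s_j-r)^2dP_{\mathbf X}+\frac{4V_n}{n_m+1}.$$

The block $\mathcal D_m$ is independent of $(\widehat r_{\lambda_m},\widetilde r_{m+1})$, and $n_m+1\ge n/(4m^2)$. Therefore
$$\mathcal R(\widetilde r_m)\le\min\{\mathcal R(\widehat r_{\lambda_m}),\mathcal R(\widetilde r_{m+1})\}+16m^2V_n/n .$$
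This also holds when $n_m=0$, since then $\mathcal R(\widetilde r_m)\le V_n\le4m^2V_n/n$. Iterating from index 1 to index $m$ gives the first inequality of the theorem. Proposition 3.1 gives the second. $\square$

### 6.4. Proof of Corollary 3.1

In (1), take $q=t_0=1$, $y=z=0$ and $j_l=\lceil\log_2(1/h_l)\rceil$. The mixture has a single bandwidth, which lies between $\mathbf h/2$ and $\mathbf h$. Theorem 3.1 and (2) give
$$\mathcal R(\widehat r)\le\frac92\|g-g_{\mathbf h}\|_C^2+\kappa\frac{\sigma^2+\|g_{\mathbf h}\|_2^2}{n|\mathbf h|}+\kappa\frac{\sigma^2+\|r\|_\infty^2}n\Big(\log\frac e{|\mathbf h|}\Big)^{3d+12}.$$
We have $\|g_{\mathbf h}\|_2^2\le2^d\int_{[0,1]^d}g^2\le2^d\|r\|_\infty^2$, and $(\log(ex))^{3d+12}\lesssim x$ for $x\ge1$. This proves (3).

For (4), use $\int_{[0,1]^d}g^2\le\mathbb E[r^2(\mathbf X)]/m_c$ and $m_c\le1$. The last term of the display is at most $\sigma^2/(n|\mathbf h|)+c_2/n$, because $(\log(ex))^{3d+12}=o(x)$. $\square$

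### 6.5. Proof of Theorem 4.1

**Lemma 6.1.** *Assume $(H_{k,M})$. Let $\mathbf h\in(0,2]^d$, $f\in\mathcal T_{\mathbf h}$ and $\Lambda=|\mathbf h|^{-1/p}\|f\|_p$.*

*(i) We have $\|f\|_\infty\lesssim\Lambda$ and $\|f\|_{L^p(C)}\lesssim(h_1\cdots h_k)^{1/p}\Lambda$.*

*(ii) For every $D>0$, there is $f^\circ\in\mathcal T_{\mathbf h/2}$ such that*
$$\|f-f^\circ\|_C\lesssim D^{-1/p}\Lambda,\qquad\|f^\circ\|_2^2/|\mathbf h|\lesssim D^{1-2/p}\Lambda^2 .$$

*Proof.* For $p=\infty$, (i) is trivial and $f^\circ=0$ works in (ii). Let $p<\infty$. For periodic $\phi$, define
$$W\phi(\mathbf u)=\int_{\mathbb R^d}\phi(u_1+h_1x_1,\dots,u_d+h_dx_d)\prod_l\varphi(x_l)\,d\mathbf x .$$
The operator $W$ fixes $\mathcal T_{\mathbf h}$, takes values in $\mathcal T_{\mathbf h/2}$, and is a contraction of $L^2$.

Let $\Phi_l$ be the periodization of $h_l^{-1}|\varphi(\cdot/h_l)|$. Then $\Phi_l\lesssim1/h_l$ and $\int_0^2\Phi_l\lesssim1$. Put $\rho(\mathbf v)=\mathbb E\prod_l\Phi_l(v_l-U_l)$. Hölder's inequality gives, with integrals over $[0,2]^d$,
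$$|W\phi(\mathbf u)|^p\lesssim\int|\phi(\mathbf v)|^p\prod_l\Phi_l(v_l-u_l)\,d\mathbf v,\qquad\|W\phi\|_{L^p(C)}^p\lesssim\int|\phi|^p\rho .\tag{13}$$
By $(H_{k,M})$, we have $\rho\lesssim\prod_{l>k}h_l^{-1}$. Taking $\phi=f$ in (13) proves (i).

Let $E=\{\rho>1/(D|\mathbf h|)\}$ and $f^\circ=W(f\mathbf 1_E)$. Since $\int\rho\lesssim1$, the measure of $E\cap[0,2]^d$ is $\lesssim D|\mathbf h|$. Hence
$$\|f^\circ\|_2^2\le\|f\mathbf 1_E\|_2^2\lesssim(D|\mathbf h|)^{1-2/p}\|f\|_p^2 .$$
Finally $f-f^\circ=W(f\mathbf 1_{E^c})$, so (13) gives $\|f-f^\circ\|_C\le\|f-f^\circ\|_{L^p(C)}\lesssim(D|\mathbf h|)^{-1/p}\|f\|_p$. $\square$

*Decomposition of $g$.* Fix an integer $q\ge1$, and let $j_l=\lceil q/\beta_l\rceil$. Put $h_{t,l}=2^{-tj_l/q}$ for $0\le t\le q$, and $h_{t,l}=h_{q,l}2^{-(t-q)/\beta_l}$ for $t>q$. These sequences decrease in $t$, and
$$\tfrac12\,2^{-t/\beta_l}\le h_{t,l}\le2^{-t/\beta_l},\qquad|\mathbf h_t|\asymp2^{-\alpha t}.$$
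Consider the Jackson operators
$$J_{l,\eta}\phi=\phi-(-1)^{\ell_l}\int\varphi(x)\Delta_{l,\eta x}^{\ell_l}\phi\,dx=\sum_{j=1}^{\ell_l}(-1)^{j+1}\binom{\ell_l}j\int\varphi(x)\phi(\cdot+j\eta x\mathbf e_l)\,dx .$$
They are bounded on $L^p$ and on $L^\infty$, uniformly in $\eta$. They annihilate the frequencies $|\xi_l|\ge2/\eta$, and $\|g-J_{l,\eta}g\|_p\lesssim\eta^{\beta_l}$. Thus $g_t=\big(\prod_lJ_{l,4h_{t,l}}\big)g$ belongs to $\mathcal T_{2\mathbf h_t}$, and $\|g-g_t\|_p\lesssim2^{-t}$.

Let $f_0=g_0$, $f_t=g_t-g_{t-1}\in\mathcal T_{2\mathbf h_t}$ for $t\geq1$, and $\nu=1-\alpha/p$. Note that $\nu+a/p=\gamma>0$. Lemma 6.1 applies to $f_t$ with $\Lambda\lesssim2^{-\nu t}$, so
$$\|f_t\|_\infty\lesssim2^{-\gamma t}2^{at/p},\qquad\|f_t\|_{L^p(C)}\lesssim2^{-\gamma t}.\tag{14}$$
The sequence $g_t$ converges to $g$ Lebesgue almost everywhere, and uniformly if $g$ is continuous. By $(H_{g,\beta,p})$, we therefore have $g(\mathbf U)=\sum_tf_t(\mathbf U)$ almost surely, and
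$$\|g-g_q\|_C\lesssim2^{-\gamma q}.\tag{15}$$

*The aggregation remainder.* We have $\mathbb E\max_{i\le n}f_t^2(\mathbf U_i)\le\min(\|f_t\|_\infty^2,n^{2/p}\|f_t\|^2_{L^p(C)})$. By (14) and $p\ge2$, for any $\vartheta\in[0,1]$,
$$\Big(\mathbb E\max_{i\le n}g^2(\mathbf U_i)\Big)^{1/2}\lesssim\sum_t2^{-\gamma t}\min(2^{at},n)^{1/2}\le n^{(1-\vartheta)/2}\sum_t2^{-(\gamma-a\vartheta/2)t}.$$
Choose $\vartheta$ strictly between $2\gamma/(2\gamma+a)$ and $\min(1,2\gamma/a)$. Then $V_n/n\lesssim n^{-\vartheta}$. In all cases $\psi_n\gtrsim n^{-2\gamma/(2\gamma+a)}$, because $\gamma\alpha\ge a$ when $k=d$ or $\alpha\le p$. By (2), it follows that
$$m^3V_n/n\lesssim\psi_n\quad\text{whenever }\|\iota\|_\infty\lesssim\log n .\tag{16}$$

*Choice of the mixture.* Let $0\le t_0\le q\lesssim\log n$ and $1\le D\le n/4$, and put $\Sigma=\sum_{t_0<t\le q}2^{-\nu t}$. If $t_0=q$, take $y=z=0$. Otherwise take $y=\lceil\log_2(n\Sigma/D)\rceil$ and $z=\lceil\nu q\rceil$. The weights in (1) then satisfy
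$$\frac{D2^{-\nu t}}{4n\Sigma}\le w_t\le\frac{D2^{-\nu t}}{n\Sigma}\qquad(t_0<t\le q).$$
The total weight is at most $1/4+D/n\le1/2$, and $\|\iota\|_\infty\lesssim\log n$.

In $\mathcal B(\lambda)$, use $g_{t_0}$ at level $t_0$, and at each level $t_0<t\le q$ the function $f_t^\circ\in\mathcal T_{\mathbf h_t}$ of Lemma 6.1(ii). By (15),
$$\Big\|g-g_{t_0}-\sum_{t_0<t\le q}f_t^\circ\Big\|_C\lesssim2^{-\gamma q}+D^{-1/p}\Sigma .$$
Moreover $\|g_{t_0}\|_2\lesssim1$, and
$$\sum_{t_0<t\le q}\frac{\|f_t^\circ\|_2^2}{nw_t|\mathbf h_t|}\lesssim\sum_{t_0<t\le q}\frac{D^{1-2/p}2^{-2\nu t}\,\Sigma}{D2^{-\nu t}}=D^{-2/p}\Sigma^2 .$$
Theorem 3.1 and (16) now give
$$\mathcal R(\widehat r)\lesssim2^{-2\gamma q}+D^{-2/p}\Sigma^2+\frac{2^{\alpha t_0}+D}n+\psi_n .\tag{17}$$

We choose the parameters as follows.

- If $k=d$, take $t_0=q$ with $2^q\asymp n^{1/(2+\alpha)}$, and $D=1$. Here $\gamma=1$ and $\Sigma=0$.
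- If $\alpha<p$, take $2^{t_0}\asymp n^{1/(2+\alpha)}$, $q=t_0+\lceil\gamma^{-1}\log_2n\rceil$ and $D=2^{\alpha t_0}$. Since $\nu>0$, we have $\Sigma\lesssim2^{-\nu t_0}$ and $D^{-2/p}\Sigma^2\lesssim2^{-2t_0}$.
- If $k<d$ and $\alpha=p$, take $t_0=0$, $q=\lceil\gamma^{-1}\log_2n\rceil$ and $D=(n\log^2n)^{p/(p+2)}$. Here $\Sigma=q$.
- If $k<d$ and $b<p<\alpha$, take $t_0=0$, $2^q\asymp n^{1/(2\gamma+a)}$ and $D=2^{aq}$. Since $\nu<0$, we have $\Sigma\lesssim2^{-\nu q}$ and $D^{-2/p}\Sigma^2\lesssim2^{-2\gamma q}$.

In each case $D\le n/4$ for large $n$, and (17) is $\lesssim\psi_n$. For the finitely many remaining $n$, use (17) with $t_0=q=D=1$. $\square$

### 6.6. Proof of Theorem 4.2

*Reduction.* We use Assouad's argument (see Tsybakov, 2009). Suppose that finitely many functions $\zeta_I$ have disjoint supports, and that $\sum_I\omega_I\zeta_I\in\mathcal N_p(\beta,L)$ for all $\omega_I\in[0,1]$. Then, under the design $C$,
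$$\inf_{\check r}\sup_g\mathcal R(\check r)\ge\frac1{16}\sum_I\min\big(\|\zeta_I\|_C^2,\sigma^2/n\big).\tag{18}$$
To see this, shrink each $\zeta_I$ so that its squared norm equals the minimum in (18), and draw the $\omega_I$ independently and uniformly from $\{0,1\}$. Two sample laws differing in one $\omega_I$ have Kullback divergence at most $1/2$, hence total variation distance at most $1/2$. Every test of $\omega_I$ therefore errs with probability at least $1/4$. Apply this to the test choosing whichever of $0$ and $\zeta_I$ is closer to $\check r$ on the support of $\zeta_I$. An error entails a loss of at least $\|\zeta_I\|_C^2/4$ on that support, which proves (18).

*Cells and bumps.* Fix a prime $B\ge d$. For an integer $\tau$ larger than a suitable constant, put
$$j_l=\Big\lceil\frac\tau{\beta_l\log_2B}\Big\rceil,\qquad h_l=B^{-j_l}\asymp2^{-\tau/\beta_l}.$$
Then $j_1\ge\dots\ge j_d\ge d$ and $h_l\le1/3$. Divide $[0,1)^d$ into cells with sides $h_l$. For a cell $I$ with lower corner $\mathbf x$, let
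$$I^+=\prod_l(x_l-h_l,x_l+3h_l)\subset(-1/3,5/3)^d .$$
Sorting the cell indices modulo 4 shows that, among any $D$ cells, at least $4^{-d}D$ have disjoint sets $I^+$. We call them the selected cells. Functions supported in $(-1/3,5/3)^d$ are identified with their periodic extensions.

Fix a smooth $\chi\ge0$, supported in $(-1,2)^d$ and equal to 1 on $[0,1]^d$. For a box $J$, let $\chi_J$ be its image under the translation and coordinatewise dilation taking $[0,1]^d$ to $J$.

Consider a function $f=\eta\sum_J\omega_J\chi_J$ with $|\omega_J|\le1$, formed from at most $D$ bumps with disjoint supports and with sides $\asymp2^{-t/\beta_l}$. Call it an *admissible layer of level $t$* if
$$\eta\,(D2^{-\alpha t})^{1/p}\le\epsilon2^{-t},\tag{19}$$
where $\epsilon>0$ is a small constant. Then $\|f\|_p\lesssim\epsilon2^{-t}$ and $\|\partial_l^{\ell_l}f\|_p\lesssim\epsilon2^{-t}2^{t\ell_l/\beta_l}$, so that
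$$\|\Delta_{l,x}^{\ell_l}f\|_p\lesssim\epsilon2^{-t}\min\big\{1,(|x|2^{t/\beta_l})^{\ell_l}\big\}.$$
Since $\ell_l>\beta_l$, the sum of these bounds over all integers $t\ge0$ is $\lesssim\epsilon|x|^{\beta_l}$. We can thus fix $\epsilon$ so that any finite sum of admissible layers of distinct levels belongs to $\mathcal N_p(\beta,L)$.

In both constructions below, $C_n$ is the equal mixture of the independence copula and an absolutely continuous copula $C'$ under which any $k$ coordinates are independent. It therefore has the properties stated in the theorem.

*The noncritical cases.* We use the polynomial construction of Joffe (1974). Let $P_1,\dots,P_{j_1}$ be independent uniform polynomials of degree less than $k$ over $\mathbb Z/B\mathbb Z$. For $s\le j_1$, let the $s$th base-$B$ digit of $U_l$ be $P_s(l)$. Let all later digits be independent and uniform. By Lagrange interpolation, any $k$ coordinates are independent and uniform. This defines $C'$.

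If $l>k$ and $s\le j_l$, then $s\le j_{l'}$ for all $l'\le k$, and $P_s(l)$ is determined by $P_s(1),\dots,P_s(k)$. Hence $C'$ charges exactly $D=B^{j_1+\dots+j_k}\asymp2^{a\tau}$ cells, each with mass $1/D$.

For the selected cells among these, put $\zeta_I=\eta\chi_I$. Condition (19) at level $\tau$ allows $\eta\asymp2^{-\gamma\tau}$, and $\|\zeta_I\|_{C_n}^2\ge\eta^2/(2D)$. By (18), the minimax risk is
$$\gtrsim\min\big(2^{-2\gamma\tau},2^{a\tau}/n\big).$$
If $\gamma>0$, take $2^\tau\asymp n^{1/(2\gamma+a)}$ to obtain $n^{-2\gamma/(2\gamma+a)}$. If $\gamma\le0$, take $2^{a\tau}\ge n$ to obtain a constant. The same construction with $d$ in place of $k$ gives the independence copula and the bound $n^{-2/(2+\alpha)}$. This covers the first, third and fourth zones.

For $k=1$, the comonotone copula gives the cells the same masses as $C'$. Since $C\mapsto\|\zeta_I\|_C^2$ is weakly continuous, the claim made in Section 5 follows.

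*The critical case $k<d$, $\alpha=p$.* Let $T=\lfloor j_d/d\rfloor\asymp\tau$. For $1\le l'\le d$ and $1\le s\le T$, impose
$$\text{digit }(j_{l'}+s)\text{ of }U_{l'}\;=\;\sum_{l=1}^d\big[\text{digit }((l'-1)T+s)\text{ of }U_l\big]\pmod B .$$
All other digits are independent and uniform. The digits on the right are among these free digits, because $dT\le j_d$.

Suppose one coordinate $U_{l_0}$ is discarded. Each constrained digit of the other coordinates has, as a summand, a free digit of $U_{l_0}$ that appears in no other constraint. The remaining $d-1$ coordinates are therefore independent and uniform. This defines $C'$.

Each of the $D=1/|\mathbf h|\asymp2^{p\tau}$ cells has mass $1/D$. Given the cell $I$, the next $T$ digits of every coordinate are determined. The mass of $I$ is thus carried by a sub-box $I^*$ with sides $B^{-T}h_l$.

For $0\le t\le T'=\lfloor\beta_1T\rfloor$, let $J_{I,t}$ be the box with the same lower corner as $I^*$ and with sides $2^{-t/\beta_l}h_l$. It contains $I^*$, because $t/\beta_l\le T$. The support of $\chi_{J_{I,t}}$ lies in $I^+$. For the selected cells, put
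$$\zeta_I=\eta\sum_{t=0}^{T'}\chi_{J_{I,t}} .$$
The $t$th layer of $\sum_I\omega_I\zeta_I$ has level $\tau+t$. Since $\alpha=p$, we have $(D2^{-\alpha(\tau+t)})^{1/p}\asymp2^{-t}$. A single amplitude $\eta\asymp2^{-\tau}$ therefore makes all the layers admissible.

On $I^*$ we have $\zeta_I=\eta(T'+1)\asymp\tau2^{-\tau}$. By (18), the minimax risk is
$$\gtrsim\min\big(\tau^22^{-2\tau},2^{p\tau}/n\big).$$
Choosing $2^{(p+2)\tau}\asymp n\log^2n$ gives $((\log n)^p/n)^{2/(p+2)}$. $\square$
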